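# Averaging Cannot Remove the Second Layer of Instability in Causal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellot (2026) separates the instability of a causal effect from the instability added by its estimator, and shows that posterior means over structural causal models are Lipschitz in the data distribution. We determine how far this guarantee can be improved. Our lower bounds hold for every prior, every likelihood, and every other way of weighting models by data. They concern randomized experiments on four variables, in which the effects themselves are 1-Lipschitz. For a class of $2^d$ models, the best Lipschitz constant of a robustly accurate posterior is of order $d$ in the worst case, so the Gibbs posterior is optimal. For experiments with $N$ arms and binary outcomes it is $\sqrt N$ up to logarithms, and selecting one model by least squares attains it. The instability also occurs on well-specified samples. In some experiments, every low-bias posterior has an effect whose estimate can be moved by $n^{-1/2-o(1)}$ by changing one of $n$ observations. The sample mean moves by at most $1/n$. The exponent $1/2$ is sharp.

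## 1 Introduction

A fitted causal model is usually asked more than one question. A posterior over structural causal models (SCMs) answers them all, and its answers are consistent with one another and with the causal diagram. One would also like them to change little when the data change little.

Bellot (2026) identifies two obstacles. The effect may be an ill-conditioned function of the data distribution (Layer 1), and the rule that turns a posterior into a number may add instability of its own (Layer 2). That paper shows that rules which select a model can jump. It also shows that, under regularity conditions, means under a Gibbs posterior with precision $n$ and contraction rate $\delta_n$ have Lipschitz constant $O(n\delta_n)$. This constant grows with the complexity of the model class. Could a better posterior make the means as stable as the effects they estimate?

We show that none can. We work in randomized experiments where Layer 1 is absent, so that any instability belongs to Layer 2. The table gives the best Lipschitz constant at a fixed accuracy and a fixed tolerance to perturbations of the data, in the worst case over experiments.

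| Estimator | Best constant | Attained by |
|---|---|---|
| Not required to come from SCMs | at most $1$ | sample mean |
| Posterior mean, unconfounded outcomes | at most $4$ | one selected SCM |
| Posterior mean, class of $2^d$ SCMs | $\Theta(d)$ | Gibbs posterior |
| Posterior mean, all SCMs, $N$ arms, binary outcomes | $N^{1/2-o(1)}$ | one selected SCM |

The cause is extrapolation. An SCM assigns a response to every treatment. When outcomes share a latent cause, fitting the common arms of an experiment can force the predictions for the rare arms, and those predictions can be very sensitive to the data. Every model that fits is constrained in the same way, so averaging does not help.

**Paper Outline.** Sec. 2 treats finite model classes by an elementary construction. Sec. 3 gives the main result, on binary outcomes and sampled data. Sec. 4 discusses its scope. Related work and all proofs are in the Appendix.

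### 1.1 Preliminaries

We use one causal diagram throughout,

$$X_1\longrightarrow Y_1\longleftrightarrow Y_2\longleftarrow X_2 .$$

An *experiment* consists of finite domains for these variables and a known law $\pi$ from which the treatment pair $X=(X_1,X_2)$ is drawn. The points of the support of $\pi$ are its *arms*. The class $\mathbb M$ contains all SCMs $Y_r\leftarrow f_r(X_r,U)$, $r=1,2$, with $U$ independent of $X$. The observational law of $M\in\mathbb M$ is

$$P_M(x,y)=\pi(x)\Pr\{f_1(x_1,U)=y_1,\ f_2(x_2,U)=y_2\}.$$

We identify $M$ with the law of its pair of response functions $(f_1(\cdot,U),f_2(\cdot,U))$. Any mixture of members of $\mathbb M$ is then a member of $\mathbb M$.

For a score $g(x,y)\in[0,1]$, the causal effect of interest is the average over the design,

$$\Psi_g(M)=\sum_x\pi(x)\,\mathbb E_M[g(x,Y_x)]=\mathbb E_{P_M}[g].$$

It is identified, and 1-Lipschitz in total variation. The sample mean of $g$ estimates it without bias.

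**Definition 1 (Posterior rule).** A posterior rule is any map $P\mapsto\Pi_P$ from distributions of (arm, outcome) pairs to probability measures on $\mathbb M$. It may depend on the experiment and on the sample size. Its estimates are $\hat\Psi_g(P)=\mathbb E_{\Pi_P}[\Psi_g]$, and

$$\operatorname{Lip}(\Pi)=\sup_g\ \sup_{P\ne Q}\frac{|\hat\Psi_g(P)-\hat\Psi_g(Q)|}{d_{TV}(P,Q)} .$$

This covers Bayesian and Gibbs posteriors, data-dependent priors and model selection. A rule that ignores the data is perfectly stable, so some accuracy must be required.

**Definition 2 (Accuracy).** A rule is $(\rho,\alpha)$-accurate on $\mathbb M_0\subseteq\mathbb M$ if $|\hat\Psi_g(P)-\Psi_g(M)|\le\alpha$ for all $g$, all $M\in\mathbb M_0$ and all $P$ with $d_{TV}(P,P_M)\le\rho$. The rule may put mass outside $\mathbb M_0$.

A rule is applied to a sample through its empirical distribution.

**Definition 3 (Bias and influence).** With $Z_1,\dots,Z_n$ drawn independently from $P_M$, let

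$$\operatorname{Bias}_n(\Pi)=\sup_{g,\,M\in\mathbb M}\big|\mathbb E\,\hat\Psi_g(Z_1,\dots,Z_n)-\Psi_g(M)\big|,$$

$$\operatorname{Inf}_n(\Pi)=\sup_{g,\,M\in\mathbb M}\mathbb E\max_{z,z'}\big|\hat\Psi_g(Z_1,\dots,Z_{n-1},z)-\hat\Psi_g(Z_1,\dots,Z_{n-1},z')\big|.$$

Influence is thus measured for an effect fixed before sampling, with the other $n-1$ observations drawn from the true model. We always have $\operatorname{Inf}_n\le\operatorname{Lip}/n$.

## 2 Can any posterior beat the Gibbs posterior?

Under the discrete metric, Wasserstein distance equals total variation. The posterior of Bellot (2026) is then $d\Pi_P\propto e^{-n\,d_{TV}(P,P_M)}d\Pi_0$. For a finite class it has the following standard guarantee.

**Proposition 1.** If $\Pi_0$ is uniform on a finite class $\mathbb M_0$, then $\operatorname{Lip}(\Pi)\le n/2$. For every $\rho$, the rule is $(\rho,\,2\rho+\delta_n)$-accurate on $\mathbb M_0$, where $\delta_n=\ln|\mathbb M_0|/n$.

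For $2^d$ models, the choice $n=32d$ gives $(\frac1{64},\frac1{16})$-accuracy and $\operatorname{Lip}\le16d$. This is of order $n\delta_n$. No rule improves on it by more than a constant factor.

**Theorem 1 (Optimality of the Gibbs posterior).** Let $k,m$ be positive integers, $d=k^2$ and $t=1/(4m)$. There is an experiment with independent treatments and a class $\mathbb M_0$ of $2^d$ SCMs with the following property. For every rule that is $(t,\frac1{16})$-accurate on $\mathbb M_0$, there are $Q,Q'$ and $g$ with

$$d_{TV}(Q,Q')=\frac1{4d},\qquad|\hat\Psi_g(Q)-\hat\Psi_g(Q')|\ge\frac t2. \tag{1}$$

In particular:

1. For $m=16$, every $(\frac1{64},\frac1{16})$-accurate rule has $\operatorname{Lip}\ge d/32$.
2. For $m=2k$, every $(0,\frac1{32})$-accurate rule has $\operatorname{Lip}\ge\sqrt d/4$.

In (1), the perturbation vanishes as $d$ grows, while the change in the estimate stays fixed. Accurate posterior means therefore have no modulus of continuity that is independent of the domains of the variables. The following example is the construction.

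**Example 1 (A secret shared between two outcomes).** Index the models by $\theta\in\mathbb F_2^{k\times k}$. Let $U$ be a uniform array in $\mathbb F_2^{m\times k\times k}$, and put $U'_{aij}=U_{aij}+\theta_{ij}$.

With equal probability, $X_1$ is a uniform layer index $a\in[m]$ or a uniform column index $j\in[k]$. Independently, and again with equal probability, $X_2$ is a uniform layer index $a'\in[m]$ or a uniform row index $i\in[k]$. The outcomes are slices of the arrays, padded to a common length:

$$Y_1(a)=U_{a\cdot\cdot},\qquad Y_1(j)=U'_{\cdot\cdot j},\qquad Y_2(a')=U'_{a'\cdot\cdot},\qquad Y_2(i)=U_{\cdot i\cdot}.$$

Arm $(j,i)$ reveals only the bit $\theta_{ij}$. The diagonal arms $(a,a)$, of total mass $t$, reveal all of $\theta$. The other arms reveal nothing about $\theta$, but they force any SCM that fits them to display on the diagonal nearly the same bits as on the arms $(j,i)$. Changing one arm of mass $1/(4d)$ thus changes the prediction on arms of mass $t$. ∎

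Since $d_{TV}(\Pi_Q,\Pi_{Q'})\ge|\hat\Psi_g(Q)-\hat\Psi_g(Q')|$, Thm. 1 limits both the posterior stability bound and the posterior mean bound of Bellot (2026, Thm. 2 and Corol. 2). The lower bound does not decrease with $n$. The refined constant $n\delta_n^2$, obtained there under further regularity conditions, therefore cannot hold uniformly in $P$.

## 3 How far can one observation move a posterior mean?

Example 1 uses very large outcome domains and a deliberate perturbation of the data. Our main result needs neither.

**Theorem 2 (Instability of every posterior).** There are absolute constants $\alpha,C>0$ such that the following hold for all sufficiently large $N$. Each experiment below has binary outcomes and at most $N$ arms.

1. For each $n$ with $N\le n\le N^2$, there is an experiment in which every rule with $\operatorname{Bias}_n\le\alpha$ has
$$\operatorname{Inf}_n\ge\frac{N^{3/2}}{n^2(\ln N)^C}.$$
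2. For each $\rho\in(0,\frac14]$, there is an experiment in which every rule that is $(\rho,\alpha)$-accurate on $\mathbb M$ has $\operatorname{Lip}\ge\rho\sqrt N/(\ln N)^C$.
3. There is an experiment in which every rule that is $(0,\alpha/2)$-accurate on $\mathbb M$ has $\operatorname{Lip}\ge N^{1/4}/(\ln N)^C$.

These experiments have three kinds of arms. Input arms measure the coordinates of a vector $\theta$. Rare output arms measure those of its Hadamard transform $H\theta$. Check arms carry no information about $\theta$, yet any SCM that fits them must approximately respect the relation between inputs and outputs. The posterior has to fill in the unobserved outputs from the inputs, and the transform spreads a change in one input over all the outputs.

Parts 1 and 2 are matched by a rule that does no averaging.

**Proposition 2 (Least squares).** In every experiment with binary outcomes and at most $N$ arms, a weighted least squares rule that selects a single SCM has

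$$\operatorname{Lip}\le2\sqrt N,\qquad\operatorname{Bias}_n\le\sqrt{2N/n}.$$

It is also $(\rho,2\sqrt\rho)$-accurate on $\mathbb M$ for every $\rho$.

Taking $N=\lfloor n/\ln n\rfloor$ in both results gives the sharp exponent.

**Corollary 1.** Consider experiments with binary outcomes and at most $n/\ln n$ arms, for large $n$. In each of them, some rule has bias $o(1)$ and influence at most $2n^{-1/2}$. In one of them, every rule with bias at most $\alpha$ has influence at least $n^{-1/2}(\ln n)^{-C-2}$.

Up to logarithms, one observation can then move the posterior mean by $n^{-1/2}$, the scale of the sampling error of the entire study. The latent confounder is essential for this.

**Proposition 3 (Unconfounded outcomes).** Let $\mathbb M_\perp\subseteq\mathbb M$ consist of the SCMs whose two response functions are independent. In every experiment, there is a rule that selects a single member of $\mathbb M_\perp$, is $(0,0)$-accurate on $\mathbb M_\perp$, and has $\operatorname{Lip}\le4$.

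## 4 Scope and caveats

First, our bounds concern one posterior that serves all bounded effects. This is the setting of the posterior stability theorem of Bellot (2026), where the posterior does not depend on the effect. It is also necessary. For a single $g$, one can clip $\mathbb E_P[g]$ to the range of $\Psi_g$ and select an SCM with that value, which gives a 1-Lipschitz estimate.

Second, the results do not contradict that paper's continuity theorems. They bound the constants those theorems can have. Nor do Props. 2 and 3 contradict its discontinuity theorem, which concerns continuous variables under imperfect overlap.

Third, the hard experiments are constructed for the purpose, and the constant $\alpha$ in Thm. 2 is small. The results rule out better general guarantees. They do not say that a typical trial is unstable.

Finally, a gap remains if accuracy is required only at exact population distributions, that is, for $\rho=0$. The best constant then lies between orders $\sqrt d$ and $d$ for finite classes, and between $N^{1/4-o(1)}$ and $2\sqrt N$ for binary outcomes. We have not determined these exponents.

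## 5 Conclusion

Requiring estimates to come from a distribution over SCMs has a cost in stability, even when the effects are perfectly conditioned. With one latent confounder, the worst-case cost is linear in the entropy of the model class and, up to logarithms, the square root of the number of arms. The Gibbs posterior attains the first rate and least squares attains the second. No choice of prior or likelihood improves on them.

## References

- Bellot, A. (2026). Two layers of instability in causal estimation. arXiv:2606.21185.
- Ben-Sasson, E. and Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM J. Comput.* 38.
- Bickel, P. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.
- Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
- Clauser, J., Horne, M., Shimony, A. and Holt, R. (1969). Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* 23.
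- Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* 54.
- Dwork, C., Feige, U., Kilian, J., Naor, M. and Safra, S. (1992). Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*.
- Fleming, N. and Yoshida, Y. (2024). Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744.
- Garey, M., Johnson, D. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1.
- Goldreich, O., Micali, S. and Wigderson, A. (1991). Proofs that yield nothing but their validity. *J. ACM* 38.
- Iverson, V., Kamath, G., Mouzakis, A. and Smith, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.
- Johnson, W. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.
- Lin, P.-S., Rosset, D., Zhang, Y., Bancal, J.-D. and Liang, Y.-C. (2018). Device-independent point estimation from finite data and its application to device-independent property estimation. *Phys. Rev. A* 97.
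- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Mie, T. (2009). Short PCPPs verifiable in polylogarithmic time with $O(1)$ queries. *Ann. Math. Artif. Intell.* 56.
- Naor, A. and Rabani, Y. (2017). On Lipschitz extension from finite subsets. *Israel J. Math.* 219.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Yoshida, Y. and Zhang, Z. (2026). Sensitivity lower bounds via locally testable codes. arXiv:2606.31657.

# Appendix

## A Related Work

Robins and Ritov (1997) show that likelihood-based methods can fail where weighting by a known design succeeds. Bickel and Ritov (2003) ask when one fitted distribution can serve many functionals. Those results concern accuracy, whereas in Corol. 1 a consistent fitted model exists and only its stability is at issue. Chakraborty et al. (2026) and Iverson et al. (2026) prove trade-offs between accuracy and sensitivity for unrestricted estimators. Our bounds separate the estimators that respect a causal diagram from those that need not.

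Geometrically, we bound the Lipschitz constants of approximate retractions onto the local polytope of a Bell experiment. The parity argument for Thm. 1 is of the kind used by Clauser et al. (1969), and least squares fitting of Bell data is studied by Lin et al. (2018). To our knowledge, no lower bounds growing with the size of the experiment were known for these retractions, or for arbitrary posteriors over SCMs.

Two ideas come from Lipschitz extension. Thm. 1 places two copies of a cube, with different metrics, close together, as in Naor and Rabani (2017). The trace computation for Thm. 2 is in the spirit of the linearization method of Johnson and Lindenstrauss (1984). Those works are free to choose the target space. Here the target is the whole polytope of a fixed diagram, and the rule may use any point of it within a constant error. Most of our work goes into showing that this freedom does not help.

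The closest work in algorithms is by Fleming and Yoshida (2024), who obtain sensitivity lower bounds from probabilistically checkable proofs, and by Yoshida and Zhang (2026), who obtain linear bounds from systematic locally testable codes. We share their idea that local tests can force an approximate solution to encode its input. They measure earth mover's distance between laws of whole assignments. A lower bound on that distance does not imply one on means, and Prop. 2 shows that a linear bound for means is false in our setting. To reach means, we hide the proof by a random permutation of colours (Goldreich et al., 1991), in a two-prover form related to Dwork et al. (1992).

Prop. 1 is the usual analysis of the exponential mechanism (McSherry and Talwar, 2007), combined with the tilting argument used by Bellot (2026).

## B Proofs

We use one observation repeatedly. If $\bar M\in\mathbb M$ is the mixture of the models under $\Pi_P$, then $\hat\Psi_g(P)=\Psi_g(\bar M)$ for every $g$. An error of at most $\alpha$ for all $g$, relative to a model $M$, is therefore equivalent to $d_{TV}(P_{\bar M},P_M)\le\alpha$.

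### B.1 Proofs of statements in Sec. 2

**Proof of Prop. 1.** The Gibbs posterior minimizes $\mathbb E_\Pi\,d_{TV}(P,P_M)+\mathrm{KL}(\Pi\|\Pi_0)/n$ over $\Pi$. Suppose $d_{TV}(P,P_{M_0})\le\rho$ with $M_0\in\mathbb M_0$. Comparison with the point mass at $M_0$ gives $\mathbb E_{\Pi_P}d_{TV}(P,P_M)\le\rho+\delta_n$. Accuracy follows from the triangle inequality.

Next put $S(M)=n[d_{TV}(Q,P_M)-d_{TV}(P,P_M)]$, so that $|S|\le n\,d_{TV}(P,Q)$. The measures proportional to $e^{-sS}\Pi_P$, $0\le s\le1$, join $\Pi_P$ to $\Pi_Q$. Along this path, the mean of $\Psi_g$ has derivative $-\operatorname{Cov}(\Psi_g,S)$. By Cauchy–Schwarz, its absolute value is at most $\frac12n\,d_{TV}(P,Q)$. ∎

**Proof of Thm. 1.** Use the models of Example 1, with laws $P_\theta$.

*The perturbed laws.* On an arm $(a,i)$ both outcomes are slices of $U$, and on an arm $(j,a')$ both are slices of $U'$. Each array is uniform, so these outcome laws do not depend on $\theta$. On an arm $(a,a')$ with $a\ne a'$, the slices are independent and uniform. On an arm $(j,i)$, they are uniform subject to differing by $\theta_{ij}$ along their common line.

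Let $Q_\theta$ be $P_\theta$ with the outcomes on the diagonal arms replaced by a fixed value. Writing $e_{ij}$ for a unit array, we have

$$d_{TV}(Q_\theta,P_\theta)\le t,\qquad d_{TV}(Q_\theta,Q_{\theta+e_{ij}})=\frac1{4d}.$$

*A constraint on every SCM.* Fix response functions $y_1,y_2$ and a cell $(a,i,j)$. Let $u_1,u_2,u_3,u_4$ be the entries for this cell in $y_1(a),y_2(i),y_1(j),y_2(a)$, respectively. Outcomes in the support of $P_\theta$ satisfy

$$u_1=u_2\ \text{ on arm }(a,i),\qquad u_2+u_3=\theta_{ij}\ \text{ on arm }(j,i),\qquad u_3=u_4\ \text{ on arm }(j,a).$$

So if $u_1+u_4\ne\theta_{ij}$, one of these three arms has an outcome outside the support.

For $M\in\mathbb M$, put $\phi_{ij}(M)=\frac1m\sum_a\Pr_M(u_1\ne u_4)$. Then $|\phi_{ij}(M)-\theta_{ij}|=\frac1m\sum_a\Pr_M(u_1+u_4\neq\theta_{ij})$. Each of the three types of arm has total mass $1/4$, spread uniformly. Averaging over cells gives

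$$\frac1d\sum_{i,j}|\phi_{ij}(M)-\theta_{ij}|\le4P_M\big((\operatorname{supp}P_\theta)^c\big)\le4\,d_{TV}(P_M,P_\theta). \tag{2}$$

*The unstable effects.* Let $g_{ij}$ indicate that the arm is diagonal and the two outcomes differ at position $(i,j)$. Then $\Psi_{g_{ij}}=t\phi_{ij}$.

Let $\bar M_\theta$ be the mixture under $\Pi_{Q_\theta}$. By accuracy, the right side of (2) is at most $1/4$ for $M=\bar M_\theta$. For uniform $\theta$ and $(i,j)$, the triangle inequality gives

$$\mathbb E\,\big|\phi_{ij}(\bar M_\theta)-\phi_{ij}(\bar M_{\theta+e_{ij}})\big|\ge1-\tfrac14-\tfrac14=\tfrac12 .$$

This proves (1), and hence $\operatorname{Lip}\ge2td$. Part 1 is the case $t=1/64$.

For part 2, we have $t=1/(8k)$. A $(0,\frac1{32})$-accurate rule with $\operatorname{Lip}<k/4$ would be $(t,\frac1{16})$-accurate. It would then have $\operatorname{Lip}\ge2td=k/4$, a contradiction. ∎

### B.2 Proofs of statements in Sec. 3

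#### Two published results

**Fact 1 (Short proofs of proximity;** Mie, 2009, building on Ben-Sasson and Sudan, 2008, and Dinur, 2007**).** Let $\mathcal L$ be a language decidable in time $\ell\operatorname{polylog}\ell$ on words of length $\ell$, and let $\beta>0$ be a constant. There is a randomized verifier that reads $O(1)$ bits from a word and from a proof of length $\ell\operatorname{polylog}\ell$, with these properties:

- A word in $\mathcal L$ has a proof that is accepted with probability one.
- A word at Hamming distance more than $\beta\ell$ from $\mathcal L$ is rejected with probability at least $1/2$, whatever the proof.

We use this in the form of a formula. Sample $\ell\operatorname{polylog}\ell$ coin sequences for the verifier. By Hoeffding's inequality and a union bound over words and proofs, some such sample keeps the rejection rate at least $1/4$ for every far word and every proof. Write each sampled test as $O(1)$ clauses of three literals, with its own auxiliary variables.

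The result is a 3-CNF formula $F$ with $\ell\operatorname{polylog}\ell$ clauses and variables, whose variables include the bits of the word. For a constant $\gamma\in(0,1)$, it satisfies:

- **(F1)** Every word in $\mathcal L$ extends to a satisfying assignment.
- **(F2)** If an assignment violates less than a fraction $\gamma$ of the clauses, its word is within $\beta\ell$ bits of $\mathcal L$.

**Fact 2 (The standard reduction to 3-colouring;** Garey et al., 1976**).** A 3-CNF formula has an associated graph $\Gamma$ of linear size. It has a distinguished vertex $\top$ and, for each variable, a further vertex that is not adjacent to $\top$. Read a variable as true when its vertex has the colour of $\top$. Then:

- Every satisfying assignment is read from some proper 3-colouring of $\Gamma$.
- Each clause $c$ has a subgraph $\Gamma_c$ of bounded size, containing $\top$ and the variables of $c$, all of whose proper 3-colourings satisfy $c$.

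#### Construction of the experiment

*Constants.* Let $h=1/64$. Fix an integer $R\ge1$ with $\mathbb E(|\xi|-R)_+^2\le h^2/4$ for a standard normal $\xi$. Put $q=2R/h$ and $\beta=h^2/(8R^2q)$. Let $d$ be a large power of $4$, and let $H$ be the orthogonal Walsh–Hadamard matrix of order $d$. Its entries are $\pm d^{-1/2}$. Unmarked norms are Euclidean.

*The language.* For $w\in\mathbb R^{d\times q}$, define $\operatorname{val}(w)_i=-R+h\sum_sw_{is}$. The words of $\mathcal L$ of length $\ell=2dq$ are the pairs of binary arrays $(w,w')$ with

$$\|\operatorname{val}(w')-H\operatorname{val}(w)\|\le4h\sqrt d .$$

The fast Walsh–Hadamard transform decides $\mathcal L$ in time $\ell\operatorname{polylog}\ell$. Take $F$, $\gamma$ and $\Gamma$ as above. We call the bits of $w$ *inputs* and those of $w'$ *outputs*.

If two binary arrays differ in at most $\beta\ell$ bits, their values differ in norm by at most

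$$2R\sqrt{\beta\ell}=h\sqrt d. \tag{3}$$

*Rounding.* For $a\in\mathbb R$ and $s\in[q]$, let

$$p_s(a)=\min\{1,\max\{0,(a+R)/h-s+1\}\}.$$

A *rounding* of $\theta\in\mathbb R^d$ is a binary array $w$ with $w_{is}=p_s(\theta_i)$ whenever $p_s(\theta_i)\in\{0,1\}$. For each $i$, at most one $p_s(\theta_i)$ is fractional. Hence $\operatorname{val}(w)_i$ is within $h$ of $\theta_i$ clipped to $[-R,R]$.

Call $\theta$ *good* if both $\theta$ and $H\theta$ lie within $h\sqrt d$ of $[-R,R]^d$. For good $\theta$, any roundings $w$ of $\theta$ and $w'$ of $H\theta$ satisfy

$$\|\operatorname{val}(w)-\theta\|\le2h\sqrt d,\qquad\|\operatorname{val}(w')-H\theta\|\le2h\sqrt d, \tag{4}$$

and so $(w,w')\in\mathcal L$.

Distance to the cube is 1-Lipschitz, and its mean under $N(0,I_d)$ is at most $h\sqrt d/2$. Gaussian concentration therefore gives

$$\Pr_{\theta\sim N(0,I_d)}(\theta\text{ is not good})\le2e^{-h^2d/8}. \tag{5}$$

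*The design.* A treatment is a pair $(v,\lambda)$ of a vertex of $\Gamma$ and a colour $\lambda\in[3]$. For a parameter $t\in(0,\frac14]$, the design has three disjoint families of arms.

- **Input arms** are the $3dq$ pairs $((v,\lambda),(\top,\lambda))$ with $v$ an input. They share mass $1/2$ equally.
- **Output arms** are the corresponding pairs with $v$ an output. They share mass $t$ equally.
- **Check arms** have total mass $1/2-t$. To draw one, choose a uniform clause $c$. Then choose uniformly among the pairs $((v,\lambda),(v',\lambda'))$ in which $v,v'$ are equal or adjacent vertices of $\Gamma_c$.

There are $d\operatorname{polylog}d$ arms.

*The true models.* For good $\theta$, define $M_\theta$ as follows. Draw independent bits $w_{is}$ and $w'_{js}$ with means $p_s(\theta_i)$ and $p_s((H\theta)_j)$. By (4), (F1) and Fact 2, they are encoded by a proper colouring of $\Gamma$. Let $U$ be such a colouring with its three colours permuted uniformly at random. Under treatment $(v,\lambda)$, either outcome is the indicator that $U$ gives $v$ the colour $\lambda$.

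A vertex receives a uniform colour, and an edge receives a uniform pair of distinct colours. The outcome law on a check arm therefore does not depend on $\theta$. On an arm of an input or output bit, the law is $\nu_0$ or $\nu_1$ according to the value of the bit, where

$$\nu_0=\text{uniform on }\{(0,0),(0,1),(1,0)\},\qquad\nu_1=\tfrac23\delta_{(0,0)}+\tfrac13\delta_{(1,1)}.$$

For arbitrary $a,b\in\mathbb R^d$, define a law $P_{a,b}$ with the same design and the same outcome laws on check arms. On the arms of a bit, use $(1-p)\nu_0+p\nu_1$, with $p=p_s(a_i)$ for input $(i,s)$ and $p=p_s(b_j)$ for output $(j,s)$. Then $P_{M_\theta}=P_{\theta,H\theta}$ for good $\theta$.

The law $P_{a,b}$ is Lipschitz in $(a,b)$. It is locally affine wherever no coordinate lies in $h\mathbb Z$. Since $qh=2R$, at such points

$$\tfrac12\|\partial_{a_i}P_{a,b}\|_1\le\frac1{4Rd},\qquad\tfrac12\|\partial_{b_j}P_{a,b}\|_1\le\frac t{2Rd}. \tag{6}$$

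#### Every SCM that fits must compute the transform

Let $M\in\mathbb M$ be arbitrary. For each value of its latent variable, set

$$A_v=\{\lambda:f_1((v,\lambda),U)=1\},\qquad B_v=\{\lambda:f_2((v,\lambda),U)=1\},\qquad r_v=|A_v\cap B_\top|.$$

Let $r^{\rm in}$ and $r^{\rm out}$ be the arrays of the $r_v$ over inputs and outputs. Define

$$\phi(M)=\mathbb E_M\operatorname{val}(r^{\rm out})\in[-R,5R]^d.$$

This vector is affine under mixtures of models.

**Lemma 1.** There is a constant $\alpha>0$, independent of $d$ and $t$, with the following property. If $\theta$ is good and $d_{TV}(P_M,P_{M_\theta})\le\alpha$, then $\|\phi(M)-H\theta\|\le\sqrt d/4$.

The conclusion holds even when the total mass $t$ of the output arms is far below $\alpha$.

*Proof.* Give each vertex $v$ the penalty

$$1+|A_v||B_v|-2|A_v\cap B_v|.$$

It is at least $(|A_v\cap B_v|-1)^2$, and it vanishes exactly when $A_v=B_v$ is a singleton. Give each ordered edge $(v,v')$ the penalty $|A_v\cap B_{v'}|$. Let $D_1$ be the total penalty in $\Gamma_c$, averaged over the clauses $c$.

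The variable $D_1$ is a constant plus a linear combination of the products $f_1(x_1,U)f_2(x_2,U)$ over check arms $x$. The subgraphs $\Gamma_c$ have bounded size, and the check arms have mass at least $1/4$. So the coefficient of arm $x$ is $O(\pi(x))$ in absolute value. It follows that $\mathbb E_MD_1$ is an $O(1)$-Lipschitz function of $P_M$ in total variation. It vanishes at $M_\theta$, and hence $\mathbb E_MD_1=O(\alpha)$.

Let $D_2$ be the fraction of input arms on which the outcome produced by $U$ lies outside the support of $P_{M_\theta}$. Then $\mathbb E_MD_2\le2\alpha$. By Markov's inequality, the event

$$E=\{D_1<\gamma,\ D_2\le\beta/2\}$$

has probability at least $1-C_0\alpha$, for an absolute constant $C_0$. We show that $\operatorname{val}(r^{\rm out})$ is close to $H\theta$ on $E$.

*The outputs match the inputs.* Penalties are nonnegative integers. On $E$, less than a fraction $\gamma$ of the clauses therefore have positive penalty. In particular some clause has none, so $B_\top$ is a singleton $\{\lambda\}$ and every $r_v$ is binary.

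On a clause with no penalty, the sets $A_v=B_v$ form a proper colouring of $\Gamma_c$. By Fact 2, the assignment $r$ satisfies that clause. By (F2), the word $(r^{\rm in},r^{\rm out})$ is within $\beta\ell$ bits of $\mathcal L$. Applying (3) to each half gives

$$\|\operatorname{val}(r^{\rm out})-H\operatorname{val}(r^{\rm in})\|\le6h\sqrt d .$$

*The inputs match $\theta$.* Suppose the input $v=(i,s)$ has $p_s(\theta_i)\in\{0,1\}$ and $r_v\ne p_s(\theta_i)$. The arm $((v,\lambda),(\top,\lambda))$ has outcome $(r_v,1)$. This outcome is outside the support, because $\nu_0(1,1)=\nu_1(0,1)=0$.

There are thus at most $3dq\,D_2\le\beta\ell$ such inputs. So $r^{\rm in}$ is within $\beta\ell$ bits of a rounding of $\theta$. By (3) and (4),

$$\|\operatorname{val}(r^{\rm in})-\theta\|\le3h\sqrt d .$$

*Conclusion.* The distance $\|\operatorname{val}(r^{\rm out})-H\theta\|$ is at most $9h\sqrt d$ on $E$. It is always at most $7R\sqrt d$, because $\theta$ is good. Therefore

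$$\|\phi(M)-H\theta\|\le\big(\tfrac9{64}+7RC_0\alpha\big)\sqrt d .$$

Taking $\alpha=1/(64RC_0)$ completes the proof. ∎

For $i\in[d]$, let $g_i(x,y)=\frac12+\frac12\sqrt d\,H_{ji}\,y_1y_2$ on the arms of the outputs $(j,s)$, and let $g_i=\frac12$ elsewhere. These scores lie in $[0,1]$. Each output arm has mass $t/(3dq)$, and $\mathbb E_Mr_v$ is the sum of the means of $Y_1Y_2$ over the three arms of $v$. Hence, for a constant $c_i$ that does not depend on $M$,

$$(H^{\mathsf T}\phi(M))_i=c_i+\frac{12R\sqrt d}{t}\,\Psi_{g_i}(M). \tag{7}$$

**Lemma 2.** Let $G:\mathbb R^d\to[-R,5R]^d$ be measurable, with $\|G(\theta)-H\theta\|\le\sqrt d/4$ for all good $\theta$. If $d$ is large and $\theta\sim N(0,I_d)$, then $\mathbb E\langle G(\theta),H\theta\rangle\ge d/2$.

*Proof.* The expectation equals $d+\mathbb E\langle G(\theta)-H\theta,H\theta\rangle$. Good $\theta$ contribute at least $-d/4$ to the second term. The remaining $\theta$ contribute at most

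$$\mathbb E\big[\mathbf 1_{\{\theta\text{ not good}\}}(5R\sqrt d+\|\theta\|)\|\theta\|\big]$$

in absolute value. This is $o(d)$ by (5) and Cauchy–Schwarz. ∎

#### Proof of Thm. 2

Choose $C_1$ so that the construction has at most $d(\ln d)^{C_1}$ arms for large $d$. Let $d$ be the largest power of $4$ for which this number is at most $N$. Then $N/(\ln N)^{C_1+1}\le d\le N$ for large $N$. Take $\alpha$ from Lemma 1, and let $\theta\sim N(0,I_d)$.

**Part 1.** Set $t=d/(12n)$, and let $\Pi$ have $\operatorname{Bias}_n\le\alpha$. Define

$$\Phi(a,b)=\mathbb E\big[\mathbb E_{\Pi_{P_n}}\phi(M)\big],$$

where $P_n$ is the empirical distribution of $n$ independent draws from $P_{a,b}$. This is a polynomial in the entries of $P_{a,b}$. It is therefore Lipschitz, and smooth near $(\theta,H\theta)$ for almost every $\theta$. No regularity of the rule is needed.

For good $\theta$, let $\bar M$ be the mixture over both the sample from $P_{M_\theta}$ and the posterior. Then $\Phi(\theta,H\theta)=\phi(\bar M)$, and the bias condition says that $d_{TV}(P_{\bar M},P_{M_\theta})\le\alpha$. Lemmas 1 and 2 thus apply. Gaussian integration by parts and the orthogonality of $H$ give

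$$\frac d2\le\mathbb E\langle H^{\mathsf T}\Phi(\theta,H\theta),\theta\rangle=\mathbb E\sum_i\partial_{a_i}(H^{\mathsf T}\Phi)_i+\mathbb E\sum_j\partial_{b_j}\Phi_j, \tag{8}$$

with the derivatives evaluated at $(\theta,H\theta)$.

To bound these derivatives, let $T$ be a symmetric function of $n$ independent draws from a smooth family $P_u$. Then

$$\partial_u\mathbb E\,T=n\sum_z\partial_uP_u(z)\,\mathbb E\,T(Z_1,\dots,Z_{n-1},z).$$

Since $\sum_z\partial_uP_u(z)=0$, this implies

$$|\partial_u\mathbb E\,T|\le\frac n2\|\partial_uP_u\|_1\;\mathbb E\max_{z,z'}\big|T(Z_1,\dots,Z_{n-1},z)-T(Z_1,\dots,Z_{n-1},z')\big|. \tag{9}$$

Each $\phi_j$ ranges over an interval of length $6R$. By (6) and (9), the second sum in (8) is at most

$$d\cdot n\cdot\frac t{2Rd}\cdot6R=3nt=\frac d4 .$$

The first sum thus has expectation at least $d/4$. Let $J_i(\theta)$ be the expected maximum in (9) for $T=\hat\Psi_{g_i}$ and draws from $P_{\theta,H\theta}$. By (6), (7) and (9),

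$$\frac d4\le\frac{12R\sqrt d}t\cdot\frac n{4Rd}\sum_i\mathbb E J_i(\theta).$$

Rearranging,

$$\frac1d\sum_i\mathbb EJ_i(\theta)\ge\frac{t\sqrt d}{12n}=\frac{d^{3/2}}{144n^2}.$$

We have $J_i\le1$ and $n\le N^2$. By (5), the values of $\theta$ that are not good account for less than half of this lower bound when $N$ is large. Hence some $i$ and some good $\theta$ satisfy $J_i(\theta)\ge d^{3/2}/(288n^2)$. For this $\theta$ the draws come from $M_\theta\in\mathbb M$, so $\operatorname{Inf}_n\ge J_i(\theta)$.

**Part 2.** Set $t=\rho$. Let the rule be $(t,\alpha)$-accurate, with $L=\operatorname{Lip}(\Pi)<\infty$. Let $G(\theta)$ be the posterior mean of $\phi$ given the law $P_{\theta,0}$. By (7), $G$ is Lipschitz.

The laws $P_{\theta,0}$ and $P_{\theta,H\theta}$ differ only on output arms, so their distance is at most $t$. Accuracy and Lemma 1 then show that $G$ satisfies the hypothesis of Lemma 2. Integration by parts, together with (6) and (7), gives

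$$\frac d2\le\mathbb E\sum_i\partial_i(H^{\mathsf T}G)_i\le d\cdot\frac{12R\sqrt d}t\cdot\frac L{4Rd}=\frac{3L\sqrt d}t .$$

Therefore $L\ge t\sqrt d/6$.

**Part 3.** Set $t=d^{-1/4}$, and let the rule be $(0,\alpha/2)$-accurate with Lipschitz constant $L$. If $Lt>\alpha/2$, then $L>\alpha d^{1/4}/2$. Otherwise the rule is $(t,\alpha)$-accurate, and the proof of part 2 gives $L\ge d^{1/4}/6$.

In all three parts, the lower bound on $d$ in terms of $N$ gives the statement for a suitable $C$. ∎

#### Proofs of the upper bounds

**Proof of Prop. 2.** Define

$$\omega(x)=\pi(x)+\frac1N,\qquad\|v\|_\omega^2=\sum_{x,y}\frac{v(x,y)^2}{\omega(x)}.$$

Since $\sum_{x,y}\omega(x)\le8$, Cauchy–Schwarz gives $\frac12\|v\|_1\le\sqrt2\,\|v\|_\omega$.

Given $P$, put $\tilde P(x,y)=\min\{P(x,y),\pi(x)\}$. Select an SCM whose law $P^*$ is the $\|\cdot\|_\omega$-projection of $\tilde P$ onto the polytope $\{P_M:M\in\mathbb M\}$. Clipping and projection are both nonexpansive in this norm, and both fix every $P_M$. Thus

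$$d_{TV}(P^*,Q^*)\le\sqrt2\,\|\tilde P-\tilde Q\|_\omega\le\sqrt2\,\|P-Q\|_\omega. \tag{10}$$

The three claims follow from (10).

- We have $\|P-Q\|_\omega^2\le N\|P-Q\|_\infty\|P-Q\|_1\le2N\,d_{TV}(P,Q)^2$. Hence $\operatorname{Lip}\le2\sqrt N$.
- For a sample from $P_M$, we have $\mathbb E\|P_n-P_M\|_\omega^2\le\sum_{x,y}P_M(x,y)/(n\omega(x))\le N/n$. Hence $\mathbb E\,d_{TV}(P_n^*,P_M)\le\sqrt{2N/n}$, which bounds the bias.
- Each entry of $\tilde P-P_M$ is at most $\omega(x)$ in absolute value. So $\|\tilde P-P_M\|_\omega^2\le\|\tilde P-P_M\|_1\le2\,d_{TV}(P,P_M)$, which gives $(\rho,2\sqrt\rho)$-accuracy. ∎

**Proof of Prop. 3.** Fix $r\in\{1,2\}$, a default outcome $y_0$, and a treatment $x_r$ with marginal design probability $c>0$. For a nonnegative vector $v$ indexed by outcomes, put

$$T(v)=\begin{cases}v+(c-\|v\|_1)\,\delta_{y_0},&\|v\|_1\le c,\\ c\,v/\|v\|_1,&\|v\|_1>c.\end{cases}$$

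This map is continuous, and in each region its derivative has $\ell_1$ operator norm at most $2$. It is therefore 2-Lipschitz in $\ell_1$.

Given $P$, take $v=P(X_r=x_r,Y_r=\cdot)$, and let $Y_r$ respond to $x_r$ with law $T(v)/c$. Use independent noise for the two outcomes. If $P=P_M$ with $M\in\mathbb M_\perp$, the selected model has law $P$.

The total variation distance between two product laws is at most the sum of the distances between their factors. If $v'$ denotes the vector formed from $Q$, the laws selected at $P$ and $Q$ are thus at distance at most

$$\sum_{r=1}^2\sum_{x_r}\tfrac12\|T(v)-T(v')\|_1\le\sum_{r=1}^2\sum_{x_r}\|v-v'\|_1\le4\,d_{TV}(P,Q).\qquad∎$$
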